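# Channel-aware CSMA near Capacity: Worst-case Backoff Rates in General and Finite-dimensional Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yun, Shin and Yi proved that channel-aware CSMA (A-CSMA) can stabilize every strictly admissible arrival rate under finite-state Markov channels. Their proof uses backoff rates that are doubly exponential in the number $n$ of links. We determine, up to a constant factor in the exponent, the worst-case backoff rate needed for a fraction $1-\varepsilon$ of the capacity region when mean channel capacities are at least $1/2$.

Suppose that the links lie in cells of $\mathbb Z^d$, that interference reaches only adjacent cells, and that each cell has at most $J$ feasible schedules. Every network has this form with $d=0$. We prove that backoff rates at most $\nu J^{O_d(1/(\bar c\,\varepsilon^{d+1}))}$ suffice, where $\nu$ is the speed at which a single channel varies and $\bar c$ is the least mean channel capacity. For fixed $d$ and $J$, the bound does not depend on $n$ or on the number of channel states. It holds under arbitrary channel correlations, with parameters that depend on the network and the arrival rate. Conversely, for small $\varepsilon$ and $J\ge 2^{12}$, we construct networks with correlated channels and $\bar c\ge1/2$ on which every stabilizing A-CSMA algorithm needs backoff rate $\nu J^{\Omega_d(1/\varepsilon^{d+1})}$.

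## I. Introduction

### A. Motivation

Carrier sense multiple access (CSMA) lets each link decide when to transmit by listening to its neighbors. Over static channels, suitable backoff and holding times make it throughput optimal [1]–[3]. Yun, Shin and Yi [4] extended this to time-varying channels. In their A-CSMA algorithms, the backoff and holding rates of a link are functions of its current channel capacity. Their main theorem [4, Theorem 3.1] states that every strictly admissible arrival rate is stabilized by an A-CSMA algorithm in which the ratio of the two rates is exponential in the capacity.

To follow the channels, the links have to sense quickly. For an arrival rate within a fraction $1-\varepsilon$ of the capacity region, the proof in [4] chooses the backoff rate

$$
\frac{(1+\varepsilon)\psi}{\varepsilon}\; m^{2^n m^n(n+1)}\exp\!\left(\frac{4n^2\ln|\mathcal I(G)|}{\varepsilon^4\bar c^{\,2}}\right). \tag{1}
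$$

Here $m$ is the number of channel levels, $\mathcal I(G)$ is the set of feasible schedules, and $\psi$ is the largest jump rate of the whole channel vector. This choice brings the entire network to equilibrium between two channel changes.

We ask how large the backoff rate really has to be, and whether it must grow with the network when interference is local.

### B. Our Contribution

We describe a network by a dimension $d\ge0$ and a bound $J$ on the number of schedules in one cell (Definition 2.1). The speed $\nu\le\psi$ refers to a single channel.

***C1 – Sufficient backoff rates.*** The optimality theorem of [4] holds with backoff rates at most

$$
\nu\, J^{\,C_d/(\bar c\,\varepsilon^{d+1})}
$$

(Theorem 3.1). On an arbitrary graph, this replaces (1) by $\nu\,2^{O(n/(\bar c\varepsilon))}$. On a unit disk graph with clique number $\omega$, it gives $\nu(\omega+1)^{O(1/(\bar c\varepsilon^3))}$, whatever the size of the network.

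***C2 – Necessary backoff rates.*** For every $d$, all small $\varepsilon$ and all $J\ge2^{12}$, some network with $\bar c\ge1/2$ requires backoff rate $\psi J^{C'_d/\varepsilon^{d+1}}$ (Theorem 4.1). This applies to all A-CSMA algorithms, exponential or not, with unrestricted holding rates. Thus the exponent $d+1$ is optimal in every dimension.

***C3 – Throughput under a backoff limit.*** Suppose that backoff rates are limited to a large value $R$ and that $\bar c\ge1/2$. For $J\ge2^{12}$, the worst-case throughput loss has order $(\ln J/\ln(R/\nu))^{1/(d+1)}$ (Corollary 5.1).

For ***C1***, we do not approximate the stationary distribution of the whole network. We measure how far each link is from detailed balance in a window around it. An entropy inequality bounds these defects in a region by the channel speed and by the backoff rates on the boundary of the region. A fixed-point argument then chooses all parameters together, so that a link runs faster than a base rate only if its defect reaches a given threshold. At this fixed point, one very fast link would force the total backoff rate in the surrounding boxes to grow exponentially without end, which is impossible.

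For ***C2***, we construct a network in which high throughput forces a sequence of inequalities between the ratios of backoff to holding rates. Small gadgets double the logarithms of these ratios, and paths carry them across the network. The construction is redundant enough that a throughput loss of $\varepsilon$ cannot break the sequence.

Like [4, Theorem 3.1], our upper bound is an existence result, and we do not give a rule for learning its parameters. The lower bound uses correlated channels on specially designed graphs. We do not claim tightness for independent channels, for unit disk graphs, or in the dependence on $\bar c$.

### C. Related Work

The closest work is [4], together with its precursor [5] on on-off channels, whose backoff bound for general graphs is also doubly exponential. For arbitrarily small backoff rates, [4, Theorem 5.1] guarantees a fraction $\max\{\bar c,1/\chi(G)\}$ of the capacity region, where $\chi(G)$ is the chromatic number. Li and Eryilmaz [6] study fast CSMA under fading on complete graphs. Joo et al. [7] guarantee a fraction of capacity with a distributed greedy scheme. Swamy et al. [8] treat a signal-to-interference model in which links use channel statistics rather than instantaneous states.

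For static channels, modified CSMA algorithms have size-independent delay on grids and on graphs of polynomial growth [9], [10]. Slow mixing and delay lower bounds appear in [11], [12]. These results do not address the backoff rate needed to follow a changing channel.

Our entropy inequality adapts the method of Holley [13] and Holley and Stroock [14]. The latter control the boundary term in dimensions one and two. We can work in every dimension because we are free to choose the rates. Liu et al. [15] also derive local guarantees from small entropy production without global mixing. The comparison between a Gibbs distribution and a maximum-weight schedule is standard in CSMA analysis [2], [3], and our use of nested boxes is a form of ball growing [16]. Forcing large weights by repeated doubling is a classical device in threshold logic [17].

## II. Model and Preliminaries

### A. Network Model

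We use the model of [4]. The links are the vertices $V=\{1,\dots,n\}$ of an interference graph $G$. A schedule $\sigma$ is an independent set, which we identify with its indicator vector. For $B\subseteq V$, let $\mathcal I(B)$ be the family of independent subsets of $B$, including the empty set, and put $\mathcal I(G)=\mathcal I(V)$. Let $B^\circ$ be the set of links of $B$ whose neighbors all lie in $B$. A link $i$ is *addable* to $\tau$ if $i\notin\tau$ and $\tau+i:=\tau\cup\{i\}$ is independent. We write $[k]=\{1,\dots,k\}$.

Channel capacities take values in a finite set $\mathcal H\subset(0,1]$ of size $m\ge2$. The vector $c(t)$ is an irreducible continuous-time Markov process on $\mathcal H^n$, with rates $\gamma^{u\to v}$ and stationary distribution $\pi$. Define

$$
\psi=\max_u\sum_{v\ne u}\gamma^{u\to v},\qquad
\nu=\max_i\sum_{u\ne v}\pi_u\gamma^{u\to v}|u_i-v_i|,\qquad
\bar c=\min_i\sum_c\pi_cc_i .
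$$

Then $0<\nu\le\psi$. If the channels are independent copies of one process, $\psi$ is proportional to $n$ while $\nu$ is constant.

**Definition 2.1.** A *$(d,J)$-layout* of $G$ is a map $p:V\to\mathbb Z^d$ such that $\|p(i)-p(j)\|_\infty\le1$ for every edge $(i,j)$, and $|\mathcal I(p^{-1}(x))|\le J$ for every $x$. The sets $p^{-1}(x)$ are called *cells*.

Necessarily $J\ge2$, and every cell has fewer than $J$ links. Since $\mathbb Z^0$ is a single point, every graph has a $(0,|\mathcal I(G)|)$-layout.

### B. Scheduling, Rate Region and Metric

Let $A_i(u,t)$ be the work arriving at link $i$ during $(u,t]$. We assume $A_i(0,t)/t\to\lambda_i$ almost surely. Queues start empty, and the service offered to link $i$ up to time $t$ is $\widehat D_i(t)=\int_0^tc_i(u)\sigma_i(u)\,du$. An algorithm is *rate-stable* if every queue length satisfies $Q_i(t)/t\to0$ almost surely.

The capacity region $\mathcal C$ consists of the vectors $[\mathbb E\,c_i\sigma_i]$, taken over all joint distributions of $(\sigma,c)$ with $c\sim\pi$. Let $\Lambda^o$ be the set of nonnegative vectors that are strictly smaller, in every coordinate, than some member of $\mathcal C$. For nonnegative weights $r_i$,

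$$
\max_{\lambda\in\mathcal C}\sum_ir_i\lambda_i=\sum_c\pi_c\max_{\rho\in\mathcal I(G)}\sum_{i\in\rho}r_ic_i. \tag{2}
$$

### C. Channel-aware CSMA Algorithms

An A-CSMA algorithm is specified by functions $f_i,g_i:\mathcal H\to(0,\infty)$. An idle link whose neighbors are idle becomes active at the *backoff rate* $f_i(c_i(t))$. An active link becomes idle at the *holding rate* $g_i(c_i(t))$. The algorithm is called EXP-A-CSMA if $f_i(x)/g_i(x)=e^{r_ix}$ for some constants $r_i$.

The process $(\sigma(t),c(t))$ is a finite irreducible Markov process. Its stationary distribution $\mu(\sigma,c)=\pi_c\mu_c(\sigma)$ is positive and depends continuously on the rates. Let $s_i=\mathbb E_\mu[c_i\sigma_i]$.

**Lemma 2.1.** *If $s_i>\lambda_i$ for all $i$, the algorithm is rate-stable. If it is rate-stable, then $s_i\ge\lambda_i$ for all $i$.*

*Proof.* By ergodicity, $\widehat D_i(t)/t\to s_i$. Both claims follow from $Q_i(t)=\sup_{0\le u\le t}\{A_i(u,t)-\widehat D_i(t)+\widehat D_i(u)\}$. ∎

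## III. Sufficient Backoff Rates for A-CSMA

In this section we consider the EXP-A-CSMA algorithms

$$
f_i(x)=R_i,\qquad g_i(x)=R_ie^{-r_ix},\qquad R_i>0,\quad r_i\ge0. \tag{3}
$$

Their holding rates are no larger than their backoff rates.

**Theorem 3.1 (Sufficiency).** *For every $d\ge0$ there is a constant $C_d$ with the following property. Let $G$ have a $(d,J)$-layout. For any channel process as in Section II, any $\varepsilon\in(0,1)$ and any $\lambda\in(1-\varepsilon)\Lambda^o$, there is a rate-stable algorithm of the form (3) with*

$$
\max_iR_i\le\nu\,J^{\,C_d/(\bar c\,\varepsilon^{d+1})}.
$$

**Corollary 3.1.** *On every graph, backoff rates at most $\nu|\mathcal I(G)|^{C_0/(\bar c\varepsilon)}$ suffice for each $\lambda\in(1-\varepsilon)\Lambda^o$. On a unit disk graph with clique number $\omega$, backoff rates at most $\nu(\omega+1)^{4C_2/(\bar c\varepsilon^3)}$ suffice.*

*Proof.* The first claim is the case $d=0$. In the second, links are points of the plane that interfere at distance at most one. Take unit squares as cells. Each quarter of a cell is a clique, so we may take $J=(\omega+1)^4$. ∎

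Section III-A derives the theorem from two lemmas, which are proved in Sections III-B and III-C.

### A. Proof of Theorem 3.1

For $B\subseteq V$, let $\mu^B(\tau,c)$ be the stationary probability that $\sigma\cap B=\tau$ and the channel state is $c$. The *defect* of a link $i\in B^\circ$ is

$$
\delta_i(B)=\sum_c\ \sum_{\substack{\tau\in\mathcal I(B)\\ i\text{ addable to }\tau}}
\left|\mu^B(\tau,c)-e^{-r_ic_i}\mu^B(\tau+i,c)\right|.
$$

If $B\subseteq B'$, each difference in this sum is a sum of the corresponding differences for $B'$. Hence $\delta_i(B)\le\delta_i(B')$.

We also use the mean maximum weight

$$
X(B)=\sum_c\pi_c\max_{\rho\in\mathcal I(B)}\sum_{i\in\rho}r_ic_i .
$$

It is continuous in $r$, and monotone and subadditive in $B$. Moreover,

$$
\sum_{i\in\rho}r_i\le X(B)/\bar c\qquad\text{for all }\rho\in\mathcal I(B). \tag{4}
$$

**Lemma 3.1.** *For every algorithm of the form (3) and every $B\subseteq V$,*

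$$
\sum_{i\in B^\circ}R_i\,\delta_i(B)^2\le\nu\sum_{i\in B}r_i+\sum_{i\in B\setminus B^\circ}R_i .
$$

**Lemma 3.2.** *Consider an algorithm of the form (3), and sets with $A\subseteq B^\circ$ and $B\subseteq(B')^\circ$. Suppose that $\ln|\mathcal I(B)|\le H\le W$, that $\sum_{i\in\rho}r_i\le W$ for all $\rho\in\mathcal I(B)$, and that $\delta_i(B')\le e^{-4W}$ for all $i\in B$. Then*

$$
\sum_{i\in B}r_is_i\ge X(A)-H-1 .
$$

The first lemma controls the defects. The second shows that small defects make the schedule nearly optimal inside a window.

***Proof of Theorem 3.1.*** Choose $\lambda'\in(1-\varepsilon)\mathcal C$ with $\lambda'_i>\lambda_i$ for all $i$. By (2),

$$
\sum_{i\in B}r_i\lambda'_i\le(1-\varepsilon)X(B)\qquad\text{for all }B\subseteq V\text{ and }r\ge0. \tag{5}
$$

For $x\in\mathbb Z^d$, define the box $B(x,k)=\{i:\|p(i)-x\|_\infty\le k\}$. It is empty when $k<0$. Set

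$$
\ell=\Big\lceil\frac{d+1}{\varepsilon}\Big\rceil,\quad b=4\ell+1,\quad H=b^d\ln J,\quad M=\frac{2(H+1)}{\varepsilon},\quad W=\frac{2^dM}{\bar c},\quad\eta=e^{-4W},
$$

$$
R_-=\frac{\nu W}{\eta^2},\qquad R_+=2^{d+2}\,d!\;\nu WJ\Big(\frac4{\eta^2}\Big)^{d+1}.
$$

We have $W\ge\max\{2,H,\ell\}$ and $H\ge\ln J$. It follows that

$$
\ln(R_+/\nu)=O_d(W)=O_d\!\Big(\frac{\ln J}{\bar c\,\varepsilon^{d+1}}\Big).
$$

It therefore suffices to find a rate-stable algorithm with all $R_i\le R_+$.

Write $\delta_i=\delta_i(B(p(i),b))$. On the set $\mathcal K=[0,2W]^n\times[R_-,R_+]^n$ of parameters $(r,R)$, define the continuous functions

$$
F_i=\min\Big\{\lambda'_i-s_i,\ \ M-\max_{x:\,i\in B(x,\ell)}X(B(x,\ell))\Big\},\qquad \widetilde F_i=\delta_i-\eta .
$$

Map $(r,R)$ to the coordinatewise projection of $(r+F,R+\widetilde F)$ onto $\mathcal K$. By Brouwer's theorem, this map has a fixed point, which we use for the rest of the proof. It satisfies

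$$
\begin{aligned}
r_i>0&\ \Rightarrow\ F_i\ge0, &\qquad r_i<2W&\ \Rightarrow\ F_i\le0,\\
R_i>R_-&\ \Rightarrow\ \delta_i\ge\eta, & R_i<R_+&\ \Rightarrow\ \delta_i\le\eta .
\end{aligned} \tag{6}
$$

**Step 1: the weights are bounded.** If $X(B(x,\ell))>0$, some link $i$ of this box has $r_i>0$, and so $F_i\ge0$. Thus $X(B(x,\ell))\le M$ for every $x$. A box of radius $2\ell$ is covered by $2^d$ boxes of radius $\ell$, so

$$
X(B(x,2\ell))\le2^dM\qquad\text{for all }x. \tag{7}
$$

By (4), every $r_i$ is at most $W$. Hence $F_i\le0$ for all $i$.

**Step 2: all defects are at most $\eta$.** Fix $x$ and put $S_k=\sum_{i\in B(x,k)}R_i$. By (6), each link has $R_i=R_-$ or $\delta_i\ge\eta$. In both cases,

$$
\eta^2R_i\le R_i\delta_i^2+\nu W.
$$

Sum this inequality over $B(x,k-b)$ and apply Lemma 3.1 to $B=B(x,k)$. The links of $B(x,k-b)$ satisfy $\delta_i\le\delta_i(B)$. Also, $B(x,k-1)\subseteq B^\circ$ and $|B|\le J(2k+1)^d$. We obtain

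$$
\eta^2S_{k-b}\le2\nu WJ(2k+1)^d+S_k-S_{k-1}\qquad(k\ge0). \tag{8}
$$

Let $q=1-\eta^2/4$. Since $b\le5W$, we have $q^b\ge1-b\eta^2/4\ge1/2$. The sum $\Sigma=\sum_{k\ge0}q^kS_k$ is finite because the network is finite. Multiplying (8) by $q^k$ and summing gives

$$
2(1-q)\Sigma\le\eta^2q^b\,\Sigma\le2\nu WJ\sum_{k\ge0}q^k(2k+1)^d+(1-q)\Sigma .
$$

Since $(2k+1)^d\le2^dd!\binom{k+d}{d}$, the series on the right is at most $2^dd!\,(1-q)^{-d-1}$. As $S_k$ is nondecreasing, it follows that

$$
S_0\le(1-q)\Sigma\le R_+/2 .
$$

This holds for every $x$. Thus $R_i<R_+$ for all $i$, and (6) gives $\delta_i\le\eta$.

**Step 3: every link receives enough service.** Fix $x$ and put $X_k=X(B(x,k))$. For $\ell\le k<2\ell$, apply Lemma 3.2 with

$$
A=B(x,k),\qquad B=B(x,k+1),\qquad B'=B(x,2\ell+1).
$$

To check the hypotheses, note that $B$ consists of at most $b^d$ cells, so $\ln|\mathcal I(B)|\le H$. The weight bound follows from (4) and (7). Finally, $B'\subseteq B(p(i),b)$ for $i\in B$, so $\delta_i(B')\le\eta$.

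By (6), $s_i\le\lambda'_i$ whenever $r_i>0$. The lemma and (5) therefore give

$$
X_k\le\sum_{i\in B}r_i\lambda'_i+H+1\le(1-\varepsilon)X_{k+1}+H+1 .
$$

Iterating and using (7), we find

$$
X_\ell\le(1-\varepsilon)^\ell\,2^dM+\frac{H+1}{\varepsilon}\le\frac Me+\frac M2<M .
$$

So the second term in the minimum defining $F_i$ is positive for every $i$. Since $F_i\le0$, we must have $s_i\ge\lambda'_i>\lambda_i$. Lemma 2.1 completes the proof. ∎

### B. Proof of Lemma 3.1

Put $\mu^B_c(\tau)=\mu^B(\tau,c)/\pi_c$ and

$$
\Phi(\sigma,c)=\ln\mu_c^B(\sigma\cap B)-\sum_{i\in B}r_ic_i\sigma_i .
$$

In stationarity, the mean drift of $\Phi$ is zero. We bound the contribution of each kind of transition.

Channel transitions contribute

$$
\sum_{u\ne v}\pi_u\gamma^{u\to v}\sum_\tau\mu_u^B(\tau)\Big[\ln\frac{\mu_v^B(\tau)}{\mu_u^B(\tau)}-\sum_{i\in\tau}r_i(v_i-u_i)\Big]\le\nu\sum_{i\in B}r_i,
$$

because relative entropy is nonnegative. Transitions of links outside $B$ contribute nothing.

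Now fix $i\in B$, a channel state $c$, and a set $\tau\in\mathcal I(B)$ to which $i$ is addable. Write

$$
x=\mu^B(\tau,c),\qquad y=e^{-r_ic_i}\mu^B(\tau+i,c).
$$

Let $x'\le x$ be the probability that the event defining $x$ occurs and all neighbors of $i$ are idle. The transition $\tau\to\tau+i$ has stationary rate $R_ix'$ and changes $\Phi$ by $\ln(y/x)$. Its reverse has stationary rate $R_iy$. Together they contribute $R_i(x'-y)\ln(y/x)$.

If $i\in B^\circ$, then $x'=x$, and the contribution is at most $-R_i(x-y)^2/(x+y)$. The sum of $x+y$ over all $(\tau,c)$ is at most one. By the Cauchy–Schwarz inequality, link $i$ contributes at most $-R_i\delta_i(B)^2$ in total.

If $i\in B\setminus B^\circ$, the contribution is positive only when $x'<y<x$. It is then at most $R_iy\ln(x/y)\le R_ix$. So link $i$ contributes at most $R_i$ in total.

Adding these bounds proves the lemma. ∎

### C. Proof of Lemma 3.2

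Fix $c$ and $\xi\in\mathcal I(B'\setminus B)$. Let $\Omega$ be the family of $\tau\in\mathcal I(B)$ for which $\tau\cup\xi$ is independent. It is closed under taking subsets, and it contains $\mathcal I(A)$ because $A\subseteq B^\circ$. For $\tau\in\Omega$, put

$$
a(\tau)=\mu^{B'}(\tau\cup\xi,c),\qquad w(\tau)=\sum_{i\in\tau}r_ic_i\in[0,W].
$$

Let $\Delta(\xi,c)$ be the sum of $|a(\tau)-e^{-r_ic_i}a(\tau+i)|$ over all pairs with $i\notin\tau$ and $\tau+i\in\Omega$. Then

$$
\sum_{\xi,c}\Delta(\xi,c)=\sum_{i\in B}\delta_i(B')\le e^{H}e^{-4W}. \tag{9}
$$

Add the elements of $\tau$ to the empty set one at a time. Since $w\ge0$, each step changes $e^{-w}a$ by at most the corresponding term of $\Delta(\xi,c)$. Hence

$$
|a(\tau)-e^{w(\tau)}a(\emptyset)|\le e^W\Delta(\xi,c). \tag{10}
$$

Let $t_c=\max_{\rho\in\mathcal I(A)}w(\rho)-H$. Under the distribution on $\Omega$ proportional to $e^w$, the mean of $w$ equals $\ln\sum_\Omega e^w$ minus the entropy. The entropy is at most $H$, so this mean is at least $t_c$. In other words, $\sum_\Omega e^{w(\tau)}(w(\tau)-t_c)\ge0$. Since $|w(\tau)-t_c|\le2W$, (10) gives

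$$
\sum_{\tau\in\Omega}a(\tau)\,(w(\tau)-t_c)\ge-2We^{H+W}\Delta(\xi,c).
$$

Summing over $\xi$ and $c$ and using (9), we get

$$
\sum_{i\in B}r_is_i-X(A)+H\ge-2We^{2H-3W}\ge-2We^{-W}\ge-1 .
$$

This proves the lemma. ∎

## IV. Necessary Backoff Rates for A-CSMA

We now show that no choice of the functions $f_i,g_i$ improves the order of the exponent in Theorem 3.1.

**Theorem 4.1 (Necessity).** *For every $d\ge0$ there are constants $C'_d,\varepsilon_d>0$ such that, for all $0<\varepsilon\le\varepsilon_d$ and $J\ge2^{12}$, there exist*

- *a graph with a $(d,J)$-layout having at most $\log_2J$ links in each cell,*
- *a channel process with $\mathcal H\subset[1/2,1]$, and*
- *an arrival rate $\lambda\in(1-\varepsilon)\Lambda^o$,*

*for which every rate-stable A-CSMA algorithm satisfies*

$$
\max_{i\in V,\,x\in\mathcal H}f_i(x)>\psi\,J^{\,C'_d/\varepsilon^{d+1}} .
$$

Since $\nu\le\psi$, Theorems 3.1 and 4.1 both hold with either measure of channel speed. Taking $d=0$ and $J=2^n$ gives the following.

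**Corollary 4.1.** *Let $n\ge12$ and $\varepsilon\le\varepsilon_0$. Consider all networks with at most $n$ links and $\bar c\ge1/2$, and all $\lambda\in(1-\varepsilon)\Lambda^o$. The worst-case ratio of the backoff rate required by A-CSMA to the channel speed is $2^{\Theta(n/\varepsilon)}$.*

Section IV-A constructs the network. Section IV-B derives the theorem from three lemmas, which are proved in Sections IV-C to IV-E.

### A. Construction

Set

$$
N=\Big\lfloor\frac{\log_2J}{12}\Big\rfloor,\qquad\kappa=\frac1{200(d+1)},\qquad\zeta=\frac{\kappa^2}{2(d+1)16^{d+2}} .
$$

Let $K$ be the largest odd integer with $2^K\le\zeta/\varepsilon$. Put $L=2^K$ and $w_k=(16L)^k$. Then $L>\zeta/(4\varepsilon)$. By taking $\varepsilon_d$ small, we may assume that $L$ is as large as we need in terms of $d$.

**The graph.** There are three kinds of *core* links.

1. For each *stage* $k=0,\dots,d$ and each index $(y,x_{k+1},\dots,x_d)\in[N]\times[L]^{d-k}$, there is an *amplifier*. It is a copy of $K_{2,2}$ with sides numbered $0$ and $1$. The two links of side $0$ are its *inputs*, and one link of side $1$ is its *output*.
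2. If $k\ge1$, this amplifier has $L$ *children*, namely the amplifiers $(y,t,x_{k+1},\dots,x_d)$, $t\in[L]$, of stage $k-1$. It also has a *wire*, which is a path $v_1,\dots,v_{2L}$. The link $v_1$ is adjacent to both inputs, and $v_{2t-1}$ is adjacent to the output of child $t$.
3. A *hub* $h$ is adjacent to all four links of every amplifier of stage $d$.

Each core link $v$ has a *guard* $v^*$, a link adjacent only to $v$. There is also one isolated link, the *clock*. Under the child relation, the amplifiers form $N$ complete $L$-ary trees whose roots have stage $d$.

Place the amplifier $(y,x_{k+1},\dots,x_d)$ in the cell $(0,\dots,0,x_{k+1},\dots,x_d)$. Place $v_{2t-1}$ and $v_{2t}$ with child $t$, each guard with its core link, and the hub and clock at the origin. Edges then join equal or adjacent cells, and each cell has at most $12N\le\log_2J$ links. This is a $(d,J)$-layout, and $n\le12N(L+1)^d$.

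**Sizes and fields.** Give each core link $v$ a *size* $a_v$. The links of a stage-$k$ amplifier and the first link of its wire have size $w_{k+1}$. The other links of that wire have size $w_k$. The hub has size $Nw_{d+1}$. An amplifier and its wire have total size at most $6w_{k+1}$, so

$$
\sum_va_v\le16^{d+2}NL^{d+1}. \tag{11}
$$

A *field* assigns a number $\phi_v\in[-a_v,a_v]$ to each core link. It determines the channel capacities

$$
c_v=\frac{3+\phi_v/a_v}{4},\qquad c_{v^*}=\frac34. \tag{12}
$$

**Tests.** Let $\beta_j=2^j\sum_{i=0}^j2^{-i/2}$. Then $\beta_0=1$, $\beta_j-2\beta_{j-1}=2^{j/2}$, and $\beta_K\le4L$. A link of a stage-$k$ amplifier is at *level $j$* if its field is $w_k\beta_j$. This field is at most $w_{k+1}/4$ for $j\le K$.

A *test* gives positive fields to two disjoint independent sets, its *winners* $S$ and its *losers* $S'$. It also has a *margin* and a *frequency*. The table lists the tests at an amplifier of stage $k$, where $0\le j\le K$, $e\in\{1,2\}$ and $t\in[L]$. The last three rows exist only for $k\ge1$. In them, $P_{\rm odd}$ and $P_{\rm even}$ are the odd and even links of the wire, and the wire has field $w_k$ on $v_1,\dots,v_{2L-1}$ and $w_k/2$ on $v_{2L}$.

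| Test | Winners | Losers | Margin | Frequency |
|---|---|---|---|---|
| $\mathsf A(j,e)$ | link $e$ of side $j\bmod2$, at level $j$ | both links of the other side, at level $j-1$ (none if $j=0$) | $2^{j/2}w_k$ | $2^{-j/2}$ |
| $\mathsf P(0)$ | $P_{\rm odd}$ | $P_{\rm even}$ | $w_k/4$ | $1$ |
| $\mathsf P(t)$ | $P_{\rm odd}$ | $P_{\rm even}$, and the output of child $t$ at level $K$ | $w_k/4$ | $1/L$ |
| $\mathsf I(e)$ | $P_{\rm even}$, and input $e$ at level $0$ | $P_{\rm odd}$ | $w_k/4$ | $1$ |

The *domain* of such a test consists of $S\cup S'$ and all core neighbors of these links. A schedule *obeys* the test if the winners are active and the guard of every other link of the domain is active. In particular, the other links of the domain are idle.

There are also two hub tests, $\mathsf H_1$ and $\mathsf H_0$, each with frequency $1$ and margin $Nw_{d+1}/4$. In both, the hub has field $Nw_{d+1}/2$. The $N$ outputs of stage $d$ are at level $K$ in $\mathsf H_1$, and have field $w_{d+1}$ in $\mathsf H_0$. A schedule obeys $\mathsf H_1$ if the hub is active, and obeys $\mathsf H_0$ if the hub is idle.

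A *round* is either one hub test, or one test from the table run simultaneously at all amplifiers of one stage. Every core link not given a positive field receives the field $-a_v$. A round has the same frequency as its tests. The frequencies of all rounds sum to at most $7(d+1)+4d+2\le11(d+1)$.

**The channel process.** By (12), each round defines two channel states, one with clock capacity $1$ and one with clock capacity $1/2$. Let $\mathcal H\subset[1/2,1]$ be the set of all capacities that occur. Give each of these two states a mass of $8\kappa$ times the frequency of the round. The total mass is less than one. Spread the remainder uniformly over $\mathcal H^n$, and call the resulting distribution $\pi$.

Put

$$
R_0=2^{NL^{d+1}/4},\qquad T=20n(2R_0)^n .
$$

A state $c$ is *fast* if its clock capacity is $1$, and *slow* otherwise. Let $T_c=1$ for fast states and $T_c=T$ for slow states, and define

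$$
q_c=\frac{\pi_c/T_c}{\sum_u\pi_u/T_u},\qquad\gamma^{u\to c}=\frac{q_c}{T_u}\quad(u\ne c).
$$

This process is irreducible and reversible with respect to $\pi$. It has $\psi\le1$, and $q_c\ge\pi_c$ for every fast state.

Given an A-CSMA algorithm, let $\mathcal L_c$ be the generator of the schedule when the channel is held at $c$. Put $\bar\mu=\sum_uq_u\mu_u$. Since $\pi_u\gamma^{u\to c}=\pi_cq_u/T_c$, the stationarity equations of the joint process become

$$
\mu_c\mathcal L_c=\frac{\mu_c-\bar\mu}{T_c}. \tag{13}
$$

**The arrival rate.** Define

$$
U(\sigma,c)=\sum_{v\text{ core}}4a_v(c_v\sigma_v+c_{v^*}\sigma_{v^*}),\qquad U^*=\sum_c\pi_c\max_\rho U(\rho,c)\le4\sum_va_v .
$$

Every point of $\mathcal C$ is a limit of positive vectors in $\Lambda^o$. By (2), we can therefore choose a positive $\lambda\in(1-\varepsilon)\Lambda^o$ with

$$
\sum_{v\text{ core}}4a_v(\lambda_v+\lambda_{v^*})\ge(1-2\varepsilon)U^*. \tag{14}
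$$

### B. Proof of Theorem 4.1

Suppose, for a contradiction, that some rate-stable A-CSMA algorithm has all backoff rates at most $R_0$. The three lemmas below refer to this algorithm.

A test is *passed* if, in both states $c$ of its round, it is obeyed with $\mu_c$-probability at least $1-\kappa$. Assign each test $\mathsf P(t)$ with $t\ge1$ to child $t$. Assign every other test in the table to the amplifier at which it runs. A *clean branch* is a leaf-to-root path of amplifiers whose assigned tests are all passed.

**Lemma 4.1.** *Both hub tests are passed, and at least $N/2$ of the trees contain a clean branch.*

Call link $i$ *responsive* at capacity $x$ if $1\le g_i(x)\le2f_i(x)$. In that case $f_i(x)\ge1/2$ and $1/2\le f_i(x)/g_i(x)\le R_0$.

**Lemma 4.2.** *The hub is responsive at its capacity in the hub tests. For every amplifier on a clean branch, the following links are responsive:*

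- *both links of side $j\bmod2$ at level $j$, for $0\le j<K$, and the output at level $K$;*
- *the links of its wire, at their capacities in the tests $\mathsf P$ and $\mathsf I$;*
- *the guards of all these links, at capacity $3/4$.*

For a channel state $c$, write $z_i=f_i(c_i)/g_i(c_i)$ and $z(\sigma)=\prod_{i\in\sigma}z_i$.

**Lemma 4.3.** *Let $c$ be slow. If two schedules $\sigma,\sigma'$ differ only in links that are responsive at their capacities in $c$, then*

$$
\mu_c(\sigma')\ge\frac{z(\sigma')}{z(\sigma)}\,\mu_c(\sigma)-\frac{2^{-n}}{10}.
$$

***Proof of Theorem 4.1.*** For a core link $v$, put $\theta_v=\log_2(z_v/z_{v^*})$, and write $\theta(S)=\sum_{v\in S}\theta_v$. By (12), $\theta_v$ has the same value in any two rounds that give $v$ the same field.

Consider a passed test from the table whose winners, losers and their guards are responsive. We claim that

$$
\theta(S)\ge\theta(S')+1. \tag{15}
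$$

Let $\sigma$ obey the test. Replace each winner by its guard, and replace the guard of each loser by that loser. The result $\sigma'$ is a schedule, because all core neighbors of the losers lie in the domain and are now idle. It does not obey the test, and the map $\sigma\mapsto\sigma'$ is injective. Summing Lemma 4.3 over all obeying schedules, in the slow state of the round, gives

$$
\kappa\ge2^{\theta(S')-\theta(S)}(1-\kappa)-\frac1{10}.
$$

Since $\kappa\le1/200$, this proves (15).

Now follow a clean branch. By Lemma 4.2, (15) applies to each test used below. At the leaf, the tests $\mathsf A(0,e)$ show that both inputs have $\theta\ge1$ at level $0$.

Suppose that both inputs of the stage-$k$ amplifier have $\theta\ge L^k$ at level $0$. By induction on $j$, the tests $\mathsf A(j,e)$ show that both links of side $j\bmod2$ have $\theta\ge2^jL^k$ at each level $j<K$. The test won by the output at level $K$ then gives $\theta\ge L^{k+1}$ for the output.

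If $k<d$, let this amplifier be child $t$ of its parent. The parent's tests $\mathsf P(t)$ and $\mathsf I(e)$ give

$$
\theta(P_{\rm odd})\ge\theta(P_{\rm even})+L^{k+1},\qquad
\theta_{\text{input }e}+\theta(P_{\rm even})\ge\theta(P_{\rm odd}).
$$

The wire has the same fields in these tests. Hence both inputs of the parent have $\theta\ge L^{k+1}$ at level $0$, and the induction continues.

By Lemma 4.1, there is thus a set $Y$ of at least $N/2$ outputs of stage $d$, each on a clean branch and each with $\theta\ge L^{d+1}$ at level $K$.

Let $c$ be the slow state of $\mathsf H_1$. Since this test is passed, some schedule $\sigma$ containing the hub has $\mu_c(\sigma)\ge2^{-n-1}$. All links of the stage-$d$ amplifiers are idle in $\sigma$. Form a schedule $\sigma'$ by removing the hub and any active guards of $Y$, and then adding $Y$. All changed links are responsive. In particular, $z_h\le R_0$ and $z_{v^*}\ge1/2$ for $v\in Y$. Each $v\in Y$ therefore contributes a factor of at least $2^{L^{d+1}-1}$ to $z(\sigma')/z(\sigma)$, whether or not its guard was active. Lemma 4.3 gives

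$$
1\ge\mu_c(\sigma')\ge\frac{2^{N(L^{d+1}-1)/2}}{R_0}\,2^{-n-1}-\frac1{10}.
$$

Consequently,

$$
\frac{NL^{d+1}}4=\log_2R_0\ge\frac{N(L^{d+1}-1)}2-12N(L+1)^d-2 .
$$

This is false for every $N\ge1$ once $L$ is large in terms of $d$.

So every rate-stable algorithm has a backoff rate above $R_0$. Since $\psi\le1$, $N\ge(\log_2J)/24$ and $L>\zeta/(4\varepsilon)$, the theorem holds with $C'_d=(\zeta/4)^{d+1}/96$. ∎

### C. Proof of Lemma 4.1

Write $\phi(B)$ for the total field of the core links in $B$. We first check that, for each test in the table, every independent subset of $S\cup S'$ other than $S$ has field at most $\phi(S)$ minus the margin.

- For $\mathsf A(j,e)$, this follows from $\beta_0=1$ and $\beta_j-2\beta_{j-1}=2^{j/2}$.
- For the tests $\mathsf P$, we have $\phi(S)=Lw_k$. Any other independent subset of the wire either has fewer than $L$ links, or has $L$ links including $v_{2L}$. Its field is at most $Lw_k-w_k/2$. The child's output adds at most $w_k/4$, and it cannot be added to $P_{\rm odd}$.
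- For $\mathsf I(e)$, the set $S\cup S'$ is a path of $2L+1$ links. Its only independent subset of size $L+1$ is $S$, with field $Lw_k+w_k/2$. All others have field at most $Lw_k$.

Define the *loss* of $\sigma$ in state $c$ as $\max_\rho U(\rho,c)-U(\sigma,c)\ge0$. In a state of a round, (12) shows that the loss equals

$$
\Big[\max_\rho\phi(\rho)-\phi(\sigma)\Big]+\sum_{v\text{ core}}3a_v(1-\sigma_v-\sigma_{v^*}). \tag{16}
$$

We claim that it is at least the sum of the margins of the tests of that round that $\sigma$ does not obey. For a hub test, this follows directly from the bracketed term, because the hub is adjacent to all outputs of stage $d$.

In any other round, the domains of the tests are disjoint, except that the hub may lie in up to $N$ of them when the stage is $d$. The winners of all the tests thus form an independent set, and the bracketed term equals

$$
\sum_{\text{tests}}\big[\phi(S)-\phi(\sigma\cap(S\cup S'))\big]+\sum_{v:\,\phi_v<0}a_v\sigma_v .
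$$

If a test is not obeyed, one of three things happens: $\sigma\cap(S\cup S')\ne S$, or a link of the domain with negative field is active, or a link of the domain and its guard are both idle. The first case costs at least the margin. The other two cost at least the size of the link concerned.

At stage $k$, that size is at least $w_{k+1}$ for the tests $\mathsf A$, and at least $w_k$ for the tests $\mathsf P$ and $\mathsf I$. In both cases it is at least the margin. The size of the hub is at least $N$ times the margin, so its cost can be shared among the tests. This proves the claim.

By Lemma 2.1 and (14), the mean loss is at most $2\varepsilon U^*\le8\varepsilon\sum_va_v$. A test that is not passed contributes at least $8\kappa^2$ times the product of its frequency and its margin. By (11) and $\varepsilon L\le\zeta$,

$$
\sum_{\text{tests not passed}}\text{frequency}\times\text{margin}\le\frac{\varepsilon\,16^{d+2}NL^{d+1}}{\kappa^2}\le\frac{NL^d}{2(d+1)}. \tag{17}
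$$

For a hub test, the product is $Nw_{d+1}/4>NL^d$. So both hub tests are passed.

For a test assigned to an amplifier of stage $k$, the product is $w_k$, or $w_k/4$ with $k\ge1$, or $w_{k+1}/(4L)$. Each of these is at least $L^k$. There are $NL^{d-k}$ amplifiers of stage $k$, so by (17) at most a fraction $1/(2(d+1))$ of them have an assigned test that is not passed.

The ancestor at stage $k$ of a uniformly random leaf is uniform in that stage. By a union bound over the $d+1$ stages, the branch of this leaf is clean with probability at least $1/2$. Hence at least half of the trees contain a clean branch. ∎

### D. Proof of Lemma 4.2

Applying (13) to the function $\sigma_i$ in a fast state $c$ gives

$$
(1+g_i(c_i))\,\mu_c(\sigma_i=1)=\bar\mu(\sigma_i=1)+f_i(c_i)\,\mu_c(i\text{ is addable}). \tag{18}
$$

Say that a test *turns $i$ on* if every obeying schedule contains $i$, and *turns $i$ off* if none does. We claim that $i$ is responsive at $x$ under the following two conditions.

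(a) Some passed test of frequency at least $1/2$ turns $i$ on.

(b) Some passed test turns $i$ on, another turns it off, and $i$ has capacity $x$ in both rounds.

The fast state of the test in (a) has $q_c\ge\pi_c\ge4\kappa$. Hence $\bar\mu(\sigma_i=1)\ge4\kappa(1-\kappa)\ge2\kappa$. Equation (18) for the test that turns $i$ off now gives $(1+g_i(x))\kappa\ge2\kappa$, so $g_i(x)\ge1$. Subtracting the equations (18) for the two tests in (b) gives $(1+g_i(x))(1-2\kappa)\le f_i(x)$, so $g_i(x)\le2f_i(x)$. This proves the claim.

It remains to check (a) and (b). For the hub, use $\mathsf H_1$ and $\mathsf H_0$. For a wire link or its guard, use $\mathsf P(0)$ and $\mathsf I(1)$.

The four tests $\mathsf A(0,e)$ and $\mathsf A(1,e)$ have frequency at least $1/2$. Each amplifier link wins one of them, and is a non-winning member of the domain of another. This gives (a) for the link, and both conditions for its guard, whose capacity is $3/4$ in every round.

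Finally, link $e$ of side $j\bmod2$ at level $j<K$ wins $\mathsf A(j,e)$ and loses $\mathsf A(j+1,1)$. The output at level $K$ wins one of the tests $\mathsf A(K,e)$. It is turned off at the same level by the test $\mathsf P(t)$ assigned to its amplifier, or by $\mathsf H_1$ if the stage is $d$. This gives (b) in the remaining cases. ∎

### E. Proof of Lemma 4.3

The generator $\mathcal L_c$ is reversible with respect to the weights $z(\cdot)$. Put $u(\rho)=\mu_c(\rho)/z(\rho)$. The net flow from a schedule $\rho$ to another schedule $\rho'$ is

$$
\mu_c(\rho)\mathcal L_c(\rho,\rho')-\mu_c(\rho')\mathcal L_c(\rho',\rho)=z(\rho)\mathcal L_c(\rho,\rho')\,\big(u(\rho)-u(\rho')\big).
$$

Suppose that it is positive, and let $\Omega=\{\tau:u(\tau)\ge u(\rho)\}$. Then $\rho'\notin\Omega$, and every net flow from $\Omega$ to its complement is nonnegative. By (13), these flows sum to $(\bar\mu(\Omega)-\mu_c(\Omega))/T\le1/T$. Thus every net flow has absolute value at most $1/T$. That is, whenever $i$ is addable to $\rho$,

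$$
|f_i(c_i)\mu_c(\rho)-g_i(c_i)\mu_c(\rho+i)|\le1/T .
$$

A responsive link has both rates at least $1/2$. So if $\rho$ and $\rho'$ differ in one responsive link, then

$$
\mu_c(\rho')\ge\frac{z(\rho')}{z(\rho)}\mu_c(\rho)-\frac2T,\qquad\frac{z(\rho')}{z(\rho)}\le\max\{2,R_0\}=R_0 .
$$

We can pass from $\sigma$ to $\sigma'$ through feasible schedules in at most $n$ such steps, by first removing links and then adding links. The accumulated error is at most $2nR_0^n/T=2^{-n}/10$. ∎

## V. Achievable Rate Region under a Backoff Limit

The guarantee in [4, Theorem 5.1] holds for arbitrarily small backoff limits, but it does not improve as the limit grows. Our theorems describe how the whole capacity region is approached.

**Corollary 5.1.** *Let $\varrho>1$.*

*(i) Suppose that $G$ has a $(d,J)$-layout and that*

$$
\varepsilon_+=\Big(\frac{C_d\ln J}{\bar c\,\ln\varrho}\Big)^{1/(d+1)}<1.
$$

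*Then every $\lambda\in(1-\varepsilon_+)\Lambda^o$ is stabilized by an EXP-A-CSMA algorithm with backoff rates at most $\varrho\nu$.*

*(ii) Suppose that $J\ge2^{12}$ and that*

$$
\varepsilon_-=\Big(\frac{C'_d\ln J}{\ln\varrho}\Big)^{1/(d+1)}\le\varepsilon_d.
$$

*Then there are a network with a $(d,J)$-layout and $\bar c\ge1/2$, and an arrival rate in $(1-\varepsilon_-)\Lambda^o$, for which no A-CSMA algorithm with backoff rates at most $\varrho\nu$ is rate-stable.*

*Proof.* Apply Theorem 3.1 with $\varepsilon=\varepsilon_+$ and Theorem 4.1 with $\varepsilon=\varepsilon_-$, and use $\nu\le\psi$. ∎

## VI. Conclusion

On networks with a layout of fixed dimension and bounded cell size, channel-aware CSMA achieves any fixed fraction $1-\varepsilon$ of capacity with backoff rates that depend on the channels only through $\nu$ and $\bar c$, and do not depend on the network size. For $\bar c\ge1/2$, $J\ge2^{12}$ and small $\varepsilon$, the worst-case ratio of backoff rate to channel speed is $J^{\Theta_d(\varepsilon^{-(d+1)})}$. Exponential functions attain this order, and no other functions improve it. Two questions remain open: whether a local rule can learn the parameters within the same bound, and whether independent channels allow a smaller exponent.
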